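# On the Convergence of Tsetlin Machines for All AND–OR Operators with Polylogarithmically Many Clauses and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) is known to learn AND and OR over an infinite time horizon. In this article, we ask whether these operators can be composed, and at what cost, when the machine is not told which of its $n$ inputs matter. We prove that a positive-polarity TM, started from uniformly random automaton states, learns every fixed operator built from AND and OR gates from uniform samples. The numbers of clauses, automaton states and samples are all polylogarithmic in $n$. The feedback rules are unchanged, and the result holds for every voting target $T$ and every granularity $s\ge2$. For XOR, in contrast, the product of the numbers of clauses and samples must be at least linear in $n$, whatever the hyper-parameters. Together, these results determine exactly which sets of gates generate only operators that the TM learns at polylogarithmic cost. We also show that the assumption on the initial states cannot be dropped.

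## 1 Introduction

The Tsetlin Machine (TM) [1] learns a classifier made of conjunctive clauses. Each literal of each clause is controlled by a Tsetlin Automaton (TA) [2], a counter whose position decides whether the literal is included. The clauses vote, and a target $T$ for the vote regulates their feedback. In applications such as text classification, the input has very many bits, few of which matter for any one rule. The machine has to find those bits by itself.

The convergence of the TM has been studied one operator at a time. IDENTITY and NOT are treated in [3], and XOR in [4]. Jiao, Zhang and Granmo [5] analyze two-bit AND and OR. They observe that one clause can represent two sub-patterns of OR jointly, which leads to the condition $T\le\lfloor m/2\rfloor$ for a machine with $m$ clauses. The same authors [6] extend the analysis to more bits and to noise, and find that irrelevant variables do not prevent almost sure convergence. Belaid et al. [7] prove convergence to conjunctions for a variant with different feedback, and Sharma et al. [8] relate the update of clause weights to the perceptron.

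Over an infinite horizon, AND, OR and XOR look alike, and TM feedback cannot be told apart from blind search among the roughly $n^k$ conjunctions of $k$ literals. The usual benchmark for finding relevant inputs is Littlestone's attribute efficiency [9]: the number of mistakes should grow only polylogarithmically with the number $n$ of inputs. We know of no earlier guarantee for the TM in which the numbers of clauses and samples are even sublinear in $n$.

**Paper Contributions.** We show that the TM meets this benchmark for every operator composed of AND and OR gates, using only polylogarithmically many clauses (Theorem 1 and Corollary 1). As in [5], the clauses have positive polarity. No TA is frozen, and the clauses remain coupled through the vote. We then prove that XOR has no such guarantee (Theorem 2), which classifies all sets of gates (Corollary 2). Finally, we show that Theorem 1 fails already for $x_1\vee(x_2\wedge x_3)$ if the TAs start next to the include/exclude boundary, as is customary (Theorem 3).

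Several ideas have precedents. The relevant inputs of a monotone function are correlated with its value, so this class is easy for a learner designed to measure correlations [10]. A contrast between easy and hard sparse targets is known for neural networks [11]. Relying on a few favorably initialized clauses resembles the lottery ticket hypothesis [12]. The difficulty specific to the TM is that feedback keeps disturbing learnt clauses until every sub-pattern has $T$ votes *at the same time*.

**Paper Organization.** Section 2 describes the TM. Section 3 proves the result for AND–OR operators. Section 4 studies XOR and the initial states, and Section 5 concludes.

## 2 Brief Overview of the TM

### 2.1 Structure of the Machine

The input is $\mathbf X=[x_1,\dots,x_n]\in\{0,1\}^n$, and its literals are $x_i$ and $\neg x_i$. Each of the $m$ clauses has one TA per literal. We write the $2N$ states of a TA as *levels* $1-N,\dots,N$, and the literal is included when its level is at least 1. A clause outputs 1 if all its included literals have value 1. In particular, an empty clause outputs 1. The vote $v$ is the sum of the clause outputs.

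A sample $(\mathbf X,y)$ is a *mistake* if $y=1$ and $v<T$, or if $y=0$ and $v>0$. Any other sample is classified correctly by every threshold between 1 and $T$.

In testing, an empty clause is usually given output 0. This makes no difference once the mistake probability is below $P(y=0)$, since no clause is then empty.

### 2.2 The Training Process

In each round the machine receives an independent sample. Each clause is selected independently, with probability $u_1$ if $y=1$ and $u_2$ if $y=0$, where

$$u_1=\frac{T-\min(T,v)}{2T},\qquad u_2=u_2(v)=\frac{T+\min(T,v)}{2T}.$$

A selected clause is updated as follows. This is the feedback of Tables 1 and 2 in [5], written in terms of levels.

| $y$ | Clause output | Name of the step | Effect |
|---|---|---|---|
| 1 | 1 | reinforcement (Type I) | Literals of value 1 are raised with probability $(s-1)/s$. Literals of value 0 are lowered with probability $1/s$. |
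| 1 | 0 | erosion (Type I) | Every literal is lowered with probability $1/s$. |
| 0 | 1 | correction (Type II) | Every literal of value 0 is raised. |
| 0 | 0 | none | Nothing changes. |

The TAs move independently, by one level, and a move out of the range is omitted. A correction raises only excluded literals, so it never takes a literal above level 1.

## 3 Convergence Analysis of TM for AND–OR Operators

We assume that $k$ of the inputs are *relevant*. They form a vector $Z$ with an arbitrary distribution. The other, *irrelevant* inputs are independent of each other and of $Z$. Each equals 1 with a probability in $[p,1-p]$, where $0<p\le1/2$.

The label is $y=f(Z)$, where $f$ is an OR of *terms*, each an AND of between 1 and $w$ relevant literals. We assume that, for some $\gamma>0$, every literal $\ell$ occurring in a term satisfies

$$P(y=0,\ \ell=1)\le p\,P(y=0)-\gamma. \tag{1}$$

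Thus the literals of $f$ are rarer among negative samples than any irrelevant literal. Eq. (1) implies $\gamma\le p$, $P(y=0)\ge\gamma$, and

$$P(\ell=0\mid y=0)\ge q:=1-p+\gamma,\qquad \tfrac12\le q\le1. \tag{2}$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $s\ge2$, $T\ge1$, $t\ge1$ and $L=\ln(nmt)$. Suppose that*

$$\Big(\frac{c\,kL}{p^{w}\gamma}\Big)^{8}\le N\le n^{1/3},\qquad T\le\frac{m}{sN^{cw}}. \tag{3}$$

*If $T\ge2$, suppose also that $N\ge p^{-c/\gamma^2}$. Let the initial levels be independent and uniform on $\{1-N,\dots,N\}$. Then, with probability at least $1-N^{-1/9}$, at most $13mN$ of the first $t$ samples are mistakes.*

In particular, if $t\ge13mN/\varepsilon$, the machine at a uniformly chosen round has expected error at most $\varepsilon+N^{-1/9}$.

**Corollary 1.** *Let $f$ be a non-constant operator on $k$ inputs built from AND and OR gates. Let all $n$ inputs be independent, each equal to 1 with probability $p\le1/2$. Fix $f$, $p$, $s\ge2$ and $T$. Then a uniformly initialized TM with suitable $m,N=(\ln n)^{O(k)}$ makes, with probability $1-o(1)$, only $(\ln n)^{O(k)}$ mistakes on the first $n$ samples.*

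*For $T=1$ and $p=1/2$, we may let $k=o(\sqrt{\ln n})$. The bounds then become $(2^k\ln n)^{O(k)}=n^{o(1)}$.*

**Proof:** Write $f$ as the OR of its minimal terms. If $x_i$ occurs in one of them, then

$$pP(y=0)-P(y=0,x_i=1)=p(1-p)\,P(\text{flipping }x_i\text{ changes }f)\ge p^{k+1}.$$

Apply Theorem 1 with $w=k$, $\gamma=p^{k+1}$, $t=n$, $N=\lceil(p^{-4k}\ln n)^9\rceil$ and $m=\lceil sTN^{ck}\rceil$. For large $n$ we have $L\le3\ln n$, and all the hypotheses hold. ∎

To prove Theorem 1, we measure the accumulated Type I feedback by a clock $\tau$ and establish four facts.

1. There are few mistakes as long as $\tau<2N$ (Section 3.1).
2. If $\tau$ runs somewhat past $N$, the literals of $f$ gain on the irrelevant literals in at least half of the clauses (Section 3.2).
3. Each such clause has a moment at which, with probability $N^{-O(w)}$, the literals of any given term reach the boundary together (Section 3.3).
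4. Enough clauses succeed to give all terms $T$ votes simultaneously. This stops the clock before $2N$ (Section 3.4).

### 3.1 Clocks and Typical Behavior

Put $W=N^{3/4}$ and $\Delta=N^{5/8}$. By Eq. (3), the numbers $k$, $L$, $1/\gamma$, $p^{-w}$ and their product are at most $N^{1/8}/c$. In particular, $w\le\ln N$. We use these facts without comment. All other constants are absolute and independent of $c$, which is chosen last. An event is *likely* if it fails with probability $O(N^{-1/8})$.

Besides standard inequalities for independent variables, we use two tools.

- **Freedman's inequality [13].** Let a martingale start at 0 and have increments of absolute value at most 1. The probability that its absolute value ever reaches $x$ while the sum of its conditional variances is at most $\sigma^2$ is at most $2\exp(-x^2/(2\sigma^2+2x))$.
- **Comparison.** Let round $r$ produce quantities $\xi_r\ge0$ and $0\le\xi'_r\le b$, with $\mathbb E[\xi_r\mid\text{past}]\le\kappa\,\mathbb E[\xi'_r\mid\text{past}]$. The probability that at some time $\sum\xi_r\ge x$ while $\sum\xi'_r\le x'$ is at most $\kappa(x'+b)/x$. To see this, stop when $\sum\xi'_r$ first exceeds $x'$ and apply Markov's inequality.

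We realize the randomness of training in the following equivalent way.

- Every TA has a *tape* of independent bits with mean $1/s$, and each Type I feedback to its clause reads the next bit. A lowering occurs on bit 1, and a raise by reinforcement occurs on bit 0.
- Every clause has its own Poisson process of rate $s$ on $(0,\infty)$. In a round with $y=1$, a common pointer $\theta$, initially 0, advances by $-\ln(1-u_1)/s$. A clause is selected if the pointer passes one of its points.
- In a round with $y=0$, clause $j$ draws a fresh uniform $\omega_j\in[0,1]$ and is selected if $\omega_j\le u_2$.

The clock $\tau$ is the sum of $u_1/s$ over the rounds with $y=1$. The clock $\tau_j$ of clause $j$ is its number of Type I feedbacks divided by $s$. In each round, the increment of $\theta$ is less than $1/s$ and lies between one and two times the increment of $\tau$.

We stop training after round $t$, or earlier if $\tau$ reaches $2N$. All statements below concern this stopped process. The *search phase* lasts from the start until $\tau$ first reaches $N+W$. Its *second half* is the part with $\tau\ge N+W/2$. A literal of a clause is *high* if its initial level exceeds $N-4W$.

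**Lemma 1.** *The following events are likely.*

(a) *At all times, $|\tau_j-\tau|\le\Delta$ for every $j$. For every tape and every $e\le3sN$, the number of ones among the first $e$ bits is within $\Delta$ of $e/s$.*

(b) *Every clause has an irrelevant input whose two literals both start at level $N$ and each have fewer than $N$ ones among their first $\lfloor sN\rfloor$ bits.*

(c) *Every input has a high literal in at most $10mW/N$ clauses.*

(d) *At most $sTN^2$ clauses are ever reinforced.*

(e) *Suppose that, from some time on, a clause receives $w+1$ corrections while it is not reinforced and $\tau_j$ grows by at most $w+1$. Then, at that starting time, at most $N$ of its irrelevant literals were above level $-w$.*

**Proof:** (a) Each deviation is a martingale with variance sum at most $3N$. Freedman's inequality gives failure probability $\exp(-\Omega(N^{1/4}))$, and there are at most $3nm\le3\exp(L)$ of these martingales.

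(b) The number of ones in question has mean at most $N$ and variance at least $N/3$. By the Berry–Esseen theorem, it is below $N$ with probability at least $1/3$. Each irrelevant input therefore qualifies, independently, with probability at least $1/(36N^2)$. There are at least $N^3/2$ such inputs, so (b) fails with probability at most $m\exp(-N/72)$.

(c) A given input has a high literal in a given clause with probability at most $5W/N$. Apply Chernoff's bound and a union bound over the inputs.

(d) If $u_1>0$, fewer than $T$ clauses output 1. The expected number of reinforcements is thus at most $sT\,\mathbb E\tau\le3sTN$. Apply Markov's inequality.

(e) Fix a clause, a time and $w+1$ later rounds. Suppose that more than $N$ irrelevant literals are above level $-w$, and choose at least $N/2$ of them on distinct inputs. Consider the event that such a literal has value 0 in all $w+1$ rounds and that its next $\lfloor s(w+1)\rfloor$ bits are 0. These events are independent. Since $(1-1/s)^s\ge1/4$, each has probability at least

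$$(p/4)^{w+1}\ge p^{6w}\ge N^{-3/4}.$$

If one of them occurs, these rounds cannot be the corrections described in (e), because the literal would end above level 1. Hence (e) fails with probability at most $mt^{w+2}\exp(-N^{1/4}/2)$. ∎

From now on, all deterministic statements are made on the events of Lemma 1. A clause is *plain* if it is never reinforced. It is *deep* if none of its relevant literals is high. At most $sTN^2$ clauses are not plain, and at most $10kmW/N$ are not deep.

Suppose that a literal starts an interval at level $a$, reads $E$ ones, and is raised by $U$ corrections. If there is no reinforcement, its final level $a'$ satisfies

$$a-E+U\le a'\le\max\{a-E,\,1-N\}+U. \tag{4}$$

The lower bound also holds when there are reinforcements. We write $F$ for the number of corrections that the clause under study has received so far.

**Lemma 2.**

(a) *While $\tau_j\le N$, clause $j$ includes both literals of an irrelevant input, and so receives only erosions.*

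(b) *If $F\ge1$, then $F\le2(\tau_j-N+\Delta+1)$. Hence $F\le3W$ in the search phase, and $F\le3N$ always.*

(c) *In the search phase, a plain clause with $\tau_j>N$ includes only high literals.*

(d) *A plain clause with $\tau_j\ge N+\Delta$ has no level above 1.*

**Proof:** Part (a) follows from Lemma 1(b).

Each correction raises exactly one of the two literals supplied by Lemma 1(b), to a level of at most 1. By Eq. (4), that literal then satisfies $U\le E+1-N\le\tau_j+\Delta+1-N$. This gives (b).

In (c), a literal that is not high has level at most $\max\{\Delta-4W,1-N\}+3W\le0$.

In (d), each literal has read at least $N$ ones, so it has been at level 1 or below. Corrections cannot take it higher than 1. ∎

We can now establish the first of the four facts. A mistake with $y=1$ advances $\tau$ by at least $1/(2sT)$. While $\tau<2N$, there are therefore at most $4sTN\le mN$ such mistakes. A mistake with $y=0$ causes a correction with conditional probability at least $1/2$, and there are at most $3mN$ corrections. By Chernoff's bound, it is likely that there are at most $12mN$ such mistakes.

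**It remains to prove that $\tau$ is likely to stay below $2N$.**

### 3.2 The Functionality of $T$

The clauses interact only through the vote. Lemma 1(d) shows one effect of the target: as $T$ is small compared with $m$, almost no clause is reinforced. A second effect is that, for $T\ge2$, the dependence of $u_2$ on the sample biases the corrections. We bound this bias first for the irrelevant inputs and then for the relevant ones.

For clause $j$, put

$$G=N-\tau_j+(1-p)F.$$

Without the bias, this would be roughly the highest level available to an irrelevant literal. Call a plain, deep clause *stalled* if $G<-\gamma W/6$ throughout the second half of the search phase.

**Lemma 3.** *It is likely that, if $\tau$ reaches $N+W$, at most $m/8$ clauses are stalled.*

**Proof:** We first show that few inputs are strongly biased. Fix a clause, and let the irrelevant input $x_i$ have mean $p_i$. Call $x_i$ *free* in a round if the clause includes neither of its literals. In that case, put

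$$\beta_i=\mathbb E[x_i\mid\text{past, the clause is corrected in this round}]-p_i.$$

Otherwise put $\beta_i=0$.

Given the past, $y=0$ and clause output 1, the free inputs are independent with means $p_i$. Conditioning also on selection introduces the density $u_2/\mathbb Eu_2\le2$. The variables $x_i-p_i$ are orthogonal with variances at most $1/4$, so Bessel's inequality gives $\sum_i\beta_i^2\le1$. For $T=1$, the density is constant and every $\beta_i$ is 0.

Let $\Gamma_i$ be the sum of $|\beta_i|$ over the corrections of the clause in the search phase. The triangle inequality gives $\sum_i\Gamma_i^2\le(3W)^2$. Thus at most $B=576/\gamma^2$ inputs have $\Gamma_i>\gamma W/8$. Call these inputs *boosted*.

Next, sum $x_i-p_i-\beta_i$ over the corrections at which $x_i$ is free. If each round first reveals whether the clause is corrected, this is a martingale with variance at most 1 per correction. By Freedman's inequality, it is likely that all these sums stay within $\pm\Delta$, for all clauses and inputs.

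*Claim.* Suppose that, during the search phase, a plain clause includes both literals of an irrelevant input, or one literal of an irrelevant input that is not boosted. Then $G\ge-\gamma W/6$ at that time.

For a literal $\ell$, let $\tilde a_\ell$ be the lower bound in Eq. (4), computed from the start of training. A literal that has visited level $1-N$ cannot be included later in the search phase. Hence $\tilde a_\ell$ is the true level whenever $\ell$ is included. Moreover,

$$\tilde a_\ell+\tilde a_{\neg\ell}\le2N+F-2\tau_j+2\Delta\le2G+2\Delta. \tag{5}$$

This proves the claim if both literals are included.

Now let $\ell$ be an included literal of an input $x_i$ that is not boosted. Consider the last correction at which $\neg\ell$ was included. Just after it, $\tilde a_\ell\le1\le\tilde a_{\neg\ell}$, so $\tilde a_\ell-G\le\Delta$ by Eq. (5). If there was no such correction, use the start of training, where the same bound holds.

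Each later correction changes $\tilde a_\ell-G$ by $\mathbf 1[\ell=0]-(1-p)$. This is negative if $\ell$ is included. If $x_i$ is free, it is at most $x_i-p_i$ for $\ell=\neg x_i$, and at most $p_i-x_i$ for $\ell=x_i$. These corrections therefore add at most $2\Delta+\Gamma_i$. The erosions add at most $2\Delta$, by Lemma 1(a). Consequently,

$$1-G\le5\Delta+\gamma W/8\le\gamma W/6,$$

which proves the claim.

*Case $T=1$.* By Lemma 1(a), a plain, deep clause receives an erosion in the second half. At that moment it includes a literal, which is irrelevant by Lemma 2(c). No input is boosted, so the clause is not stalled.

*Case $T\ge2$.* Call a clause *short* if it includes at most $B$ literals, all of them high, irrelevant and on distinct inputs. By the claim and Lemma 2(c), a stalled clause is short throughout the second half.

Consider a round that begins with $m'\ge m/8$ short clauses. Their vote has mean at least $m'p^B\ge2T$. Clauses without a common input have independent outputs. By Lemma 1(c), which concerns only the initial levels, the variance of their vote is at most $10m'BmW/N$. Chebyshev's inequality gives

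$$P(v<T\mid\text{past})\le320Bp^{-2B}W/N.$$

This also bounds the expected increment of $\tau$. On the other hand, the round produces at least $m\gamma p^B/16$ corrections in expectation.

If more than $m/8$ clauses are stalled, rounds of this kind advance $\tau$ by at least $W/3$, while at most $3mW$ corrections occur. By comparison, this has probability $O(B\gamma^{-1}p^{-3B}W/N)$. Since $N\ge p^{-c/\gamma^2}$, that is $O(N^{-1/8})$. ∎

We turn to the relevant inputs. In a round with $y=0$, let $v_0$ be the vote of the clauses that include no relevant literal. A correction of such a clause is *regular* if $\omega_j\le u_2(v_0)$, and *irregular* otherwise.

Given the past and $y=0$, the occurrence of a regular correction is independent of $Z$. The values of $Z$ at the successive regular corrections of a clause are therefore independent, with the law of $Z$ given $y=0$. We extend them by independent copies to a sequence indexed by all the integers.

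For a literal $\ell$ of $f$ and an index $1\le b\le N$, let $V(h)$ count the indices $b-h+1,\dots,b$ at which $\ell=0$. Put $J=\lceil\log_2(2N)\rceil$ and

$$Y_d=2^{-d/2}\max_{0\le h\le2^d}\big(qh-V(h)\big),\qquad0\le d\le J+1.$$

The clause is *typical* if $\sum_dY_d^2\le72\ln N$ for all such $\ell$ and $b$.

**Lemma 4.** *It is likely that at most $m/N$ clauses are not typical, and that at most $m/8$ clauses have more than $\gamma W/12$ irregular corrections in the search phase.*

**Proof:** Split the values of $h$ into the blocks $\{1\}$ and $(2^{d-1},2^d]$ for $d\ge1$. Let $2^{d/2}Y'_d\ge0$ be the largest increase of $qh-V(h)$ within block $d$ over its value just before that block.

The $Y'_d$ are independent. Eq. (2) and Hoeffding's maximal inequality give $P(Y'_d>x)\le\exp(-2x^2)$, and hence $\mathbb E\exp((Y'_d)^2)\le2$. It follows that

$$P\Big(\sum_d(Y'_d)^2>6\ln N\Big)\le2^{J+2}N^{-6}\le16N^{-5}.$$

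Also $Y_d\le\sum_{d'\le d}2^{(d'-d)/2}Y'_{d'}$, so Young's convolution inequality gives $\sum Y_d^2\le12\sum(Y'_d)^2$. By a union bound over $\ell$ and $b$, a clause is not typical with probability at most $N^{-2}$. Markov's inequality proves the first statement.

Given the past and a negative sample, the expected number of irregular corrections is

$$v_0\big(u_2(v)-u_2(v_0)\big)\le\tfrac12(v-v_0)\le u_2(v)(v-v_0).$$

The first inequality uses that the left side vanishes when $v_0\ge T$. The right side is the expected number of corrections of clauses that include a relevant literal.

By Lemma 2, in the search phase only clauses that are not plain or not deep receive corrections of the latter kind. Their total number is at most $3W(sTN^2+10kmW/N)=O(kmW^2/N)$. By comparison, the probability of $m\gamma W/96$ or more irregular corrections is $O(kW/(\gamma N))=O(N^{-1/8})$. ∎

Call a clause *sound* if it is plain, deep, typical and not stalled, and has at most $\gamma W/12$ irregular corrections in the search phase. We have shown that it is likely that, if $\tau$ reaches $N+W$, at least $m/2$ clauses are sound.

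Let $F^*$ count the regular corrections of a clause, and put

$$A=N-\tau_j+qF^*.$$

Up to fluctuations, a literal of $f$ starting at level $N$ would be at level $A$ or higher if the boundary did not hold it back.

A sound clause has a time in the second half with $G\ge-\gamma W/6$. At that time, $F\ge\tau_j-N-\gamma W/6\ge W/3$. Therefore,

$$A=G+\gamma F-q(F-F^*)\ge-\frac{\gamma W}6+\frac{\gamma W}3-\frac{\gamma W}{12}\ge5\Delta. \tag{6}$$

### 3.3 Ability to Learn Each Sub-pattern

A sound clause starts with its relevant literals too low to use the gain in Eq. (6). We will show that other initial levels and tapes would have produced the same observable history, while bringing a whole term to the boundary at once. For this purpose, we need a lower bound on the probability that a tape contains few ones at every scale.

**Lemma 5.** *Let $S(e)$ count the ones among the first $e$ of a sequence of independent bits with mean $1/s$. Let $g_0,\dots,g_J\ge1$ and $\Lambda=\sum g_d^2$. Let $d(e)$ be the least $d\ge0$ with $e\le s2^d$. With probability at least $\exp(-O(\Lambda))$,*

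$$S(e)\le\max\big\{0,\ e/s-g_{d(e)}2^{d(e)/2}\big\}\qquad\text{for all }1\le e\le s2^J. \tag{7}$$

**Proof:** Put $g_d=1$ for $d>J$, and call $e/s-S(e)$ the *lead*. Let $d_0$ be the least integer with $2^{d_0}\ge1600\Lambda$. With probability at least $4^{-3200\Lambda}$, all bits with $e\le s2^{d_0}$ are 0. The lead is then at least $2^{d_0}-1\ge5g_{d_0+1}2^{d_0/2}$.

For $d_0<d\le J$, impose two requirements on the block of bits with $d(e)=d$. The lead must never fall more than $2\cdot2^{d/2}$ below its starting value, and it must gain at least $5g_{d+1}2^{d/2}$ in total. By induction, block $d$ then starts with lead at least $3g_d2^{d/2}$, and Eq. (7) follows.

The block has between $s2^{d-2}$ and $s2^d$ bits. Change their mean to $(1-\vartheta)/s$, where $\vartheta=40g_{d+1}2^{-d/2}\le1$. The total gain now has mean at least $10g_{d+1}2^{d/2}$ and variance at most $2^d$. By Kolmogorov's inequality, both requirements hold with probability at least $3/4$.

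Under the original law, the likelihood ratio has second moment at most

$$(1+2\vartheta^2/s)^{s2^d}\le\exp(3200g_{d+1}^2).$$

By the Cauchy–Schwarz inequality, the original probability of the requirements is at least $\frac9{16}\exp(-3200g_{d+1}^2)$. Multiplying over the independent blocks completes the proof. ∎

We now use the principle of deferred decisions. The *hidden data* of a clause are the initial levels and tapes of its relevant literals. A round *inspects* a clause if all its included irrelevant literals have value 1.

Consider an observer who sees the samples, the variables $\omega_j$ and the Poisson points passed so far. The observer also sees the initial levels of the irrelevant literals and the bits they have read. Every clause is initially *closed*. It is *opened*, which reveals all its initial levels, its full tapes and its full Poisson process, on the first of these occasions:

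1. A round inspects it while it includes a relevant literal.
2. It is reinforced.
3. It is ripe at the end of a round, as defined below.

A closed clause outputs 1 exactly when it is inspected. The observer can therefore compute every vote and every clock.

Given the observed history, any choice of hidden data can be run through the observed erosions and corrections of a closed clause. Call the choice *consistent* if no relevant literal is included at the start of any inspecting round. Call it *aligned with a term $Q$* if, at the current time, the literals of $Q$ are at level 0 and all other relevant literals are at level $-w$ or below.

A closed clause is *ripe* at a time in the search phase if both of the following hold, where $c_1$ is the absolute constant obtained in Lemma 6.

- Its irrelevant literals have levels at most 1, and at most $N$ of them are above level $-w$.
- For every term $Q$, freshly drawn hidden data are consistent and aligned with $Q$ with probability at least $N^{-c_1w}$.

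Ripeness is determined by the observed history. By induction over the rounds, replacing the hidden data of the closed clauses leaves that history unchanged exactly when every replacement is consistent. This has the following consequence.

> (∗) Given the observed history, the unseen data of different closed clauses are independent. The hidden data of each have their original law conditioned on consistency. Its unread bits and future Poisson points have their original law and are independent of its current levels.

**Lemma 6.** *If $\tau$ reaches $N+W$, every sound clause becomes ripe.*

**Proof:** We first choose the time. When $\tau_j$ first exceeds $N$, we have $F=0$ and $A<0$. The quantity $A$ increases only at regular corrections, by $q\le1$ each time. By Eq. (6), there is a first later time $\rho'$ with $A\ge5\Delta$. It is the end of regular correction number $b'$, for some $b'\ge5\Delta$.

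Let $\rho$ be the end of regular correction number $b=b'-w-1$. Then

$$A(\rho)\ge5\Delta-w-1,\qquad A(r)<5\Delta\ \text{ for all }r\le\rho\text{ with }\tau_j(r)>N. \tag{8}$$

Since $A(\rho')>A(\rho)$, the clock $\tau_j$ grows by less than $w+1$ between $\rho$ and $\rho'$. By Lemma 1(e), at most $N$ irrelevant literals are above level $-w$ at time $\rho$. Furthermore, $F\ge4\Delta+2$ at that time. Lemma 2(b) gives $\tau_j\ge N+\Delta$, so no level exceeds 1.

If the clause has not already become ripe, it is closed at time $\rho$, by Lemma 2(a) and (c). It remains to check the second condition of ripeness. We hold the entire actual run fixed and draw fresh hidden data. Different literals have independent data, so we treat them separately.

*Literals outside $Q$.* With probability $1-O(kW/N)\ge1/2$, all relevant literals outside $Q$ start at level $N-5W$ or below and have at least $N-W$ ones among their first $\lfloor sN\rfloor$ bits. By Eq. (4), their levels are then at most $-W$ whenever $\tau_j>N$, up to time $\rho$. By Lemma 2(a), this covers all inspections so far.

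*A literal $\ell$ of $Q$.* Let $e^*=s\tau_j(\rho)\le s2^J$ be the number of bits read by time $\rho$. Let $S(e)$ count the ones among the *last* $e$ of these bits. With $V$ and $Y_d$ defined for $\ell$ and $b$, put

$$g_d=1+\sqrt2\,Y_{d+1}+2^{-d/2}\min\{2^d,w+1\}.$$

The clause is typical, so $\sum g_d^2=O(\ln N+w)=O(\ln N)$. By Lemma 5, Eq. (7) holds for all $e\le e^*$ with probability at least $N^{-O(1)}$. Assume that it does.

Take a time $r\le\rho$ with $\tau_j(r)>N$. Between $r$ and $\rho$, let there be $e$ erosions, $h$ regular corrections, and $U$ corrections with $\ell=0$. We claim that

$$S(e)\le U. \tag{9}$$

If $e/s\le w+1$, Eq. (7) gives $S(e)=0$. Otherwise, let $d=d(e)$. By Eq. (8), $qh-e/s\ge-(w+1)$. Thus $h\ge h':=\lceil(e/s-w-1)/q\rceil$, and $h'\le2^{d+1}$. It follows that

$$U\ge V(h')\ge qh'-2^{(d+1)/2}Y_{d+1}\ge e/s-g_d2^{d/2}.$$

Together with Eq. (7) and $U\ge0$, this proves Eq. (9).

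Let $U^*$ count all corrections with $\ell=0$ up to time $\rho$, and put $a^*=S(e^*)-U^*$. Then $a^*\ge-3W$. Typicality gives $U^*\ge V(b)\ge qb-\Delta$, and Eq. (7) gives $S(e^*)\le\tau_j(\rho)$. Hence

$$a^*\le\tau_j(\rho)-qb+\Delta=N-A(\rho)+\Delta\le N.$$

So $a^*$ is a possible initial level, and it is drawn with probability $1/(2N)$.

Starting from $a^*$, the level at any time up to $\rho$ is $S(e)-U$, with $e$ and $U$ counted from that time to $\rho$. No move is omitted, because this level is at least $-3W$, does not increase while $\tau_j\le N$, and is at most 0 afterwards by Eq. (9). The literal is thus excluded at every inspection, and it is at level 0 at time $\rho$.

Multiplying over the literals gives probability at least $\frac12\big(N^{-O(1)}/(2N)\big)^w\ge N^{-c_1w}$. ∎

### 3.4 Blocking All Sub-patterns at the Same Time

Put $H=\lceil100\ln N\rceil$. A clause belongs to *window* $\nu$ if it becomes ripe while $\nu\le\theta<\nu+1$. Since $\theta\le2\tau<4N$ in the search phase, there are at most $4N$ windows. The *deadline* of window $\nu$ is the first time with $\theta\ge\nu+H$.

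A clause of window $\nu$ *wins* for a term $Q$ if the following hold when it becomes ripe.

1. Its actual hidden data are aligned with $Q$.
2. Its Poisson process has at most $2sH$ points between the pointer and $\nu+H+1$. Among the $\lfloor s(H-1)\rfloor$ consecutive cells of length $1/s$ starting at $\nu+1$, at least $sH/2$ contain a point.
3. The next $\lfloor2sH\rfloor$ bits of every literal of $Q$ are 0.
4. Every irrelevant literal above level $-w$ has at least $w+1$ ones among its next $\lceil sH/4\rceil$ bits.

By (∗), these four events are independent given the observed history. The first has probability at least $N^{-c_1w}$. The second has probability at least $1/2$, since the expected number of points is at most $s(H+1)$ and each cell is occupied with probability greater than $0.63$. The third has probability at least $4^{-2Hw}$. In the fourth, each of at most $N$ literals fails with probability at most $N^{-3}$, by Chernoff's bound. A ripe clause therefore wins for $Q$ with conditional probability at least $\alpha=N^{-c_2w}$, for an absolute constant $c_2$.

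**Lemma 7.** *At its deadline, a plain clause that wins for $Q$ includes only literals of $Q$. This remains true until its next Type I feedback.*

**Proof:** In one round, the pointer passes an interval shorter than $1/s$, which meets at most two cells. By condition 2, the clause receives between $sH/4$ and $2sH$ erosions from ripening to the deadline. By condition 3, no literal of $Q$ is lowered.

Every negative sample gives value 0 to some literal of $Q$. If the sample corrects the clause, that literal is excluded, so it moves from level 0 to level 1. There can thus be at most $w$ corrections between ripening and the first Type I feedback after the deadline.

Every literal outside $Q$ either starts this period at level $-w$ or below, or starts at level 1 or below and reads at least $w+1$ ones by the deadline. By Eq. (4), its level is at most 0 from the deadline until that next feedback. ∎

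**Proof of Theorem 1:** Fix a window and a term. Open the clauses of the window one at a time as they become ripe. Let $R$ count these clauses and $K$ the winners among them. Opening a clause reveals at once whether it wins. By (∗), $\exp(\alpha R/2-K)$ is a supermartingale for the observer. Hence

$$P\Big(R\ge\frac m{8N},\ K\le\frac{\alpha m}{32N}\Big)\le\exp\Big(-\frac{\alpha m}{32N}\Big).$$

For $c\ge c_2+4$, Eq. (3) gives $\alpha m/(32N)\ge2sTN^2$. There are at most $4N$ windows and at most $(2k+1)^w\le N^w$ distinct terms. It is therefore likely that every window with at least $m/(8N)$ clauses has at least $2sTN^2$ winners for every term. By Lemma 1(d), at least $T$ of these winners are plain.

Suppose that all the likely events hold and that $\tau$ reaches $2N$. By Lemma 6, at least $m/2$ clauses become ripe, so some window contains at least $m/(8N)$ of them. Up to and including its deadline,

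$$\tau\le(N+W+1)+(H+1)<2N.$$

The deadline is thus reached. By Lemma 7, every term $Q$ then has $T$ clauses that output 1 on all samples satisfying $Q$. Every positive sample consequently has $v\ge T$ and $u_1=0$.

By induction, and again by Lemma 7, no Type I feedback is ever given after the deadline. The clock stays below $2N$, which is a contradiction. Together with Section 3.1, this gives the mistake bound with failure probability $O(N^{-1/8})\le N^{-1/9}$. ∎

**Remark 1.** The condition $T\le m/(sN^{cw})$ has the same form as $T\le\lfloor m/2\rfloor$ in [5]. The joint representation observed there is essential here. If the relevant inputs have full support, there are at least $2^{n-w}$ positive input vectors, and polylogarithmically many clauses must share them.

## 4 Limits of Fast Convergence

In this section, all inputs are independent and uniform.

### 4.1 Revisit the XOR Operator

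**Theorem 2.** *Let $y=x_1\oplus x_2$, and let the initial levels be independent with any common distribution. For all $m$, $N$, $s$ and $T$, sample number $t$ is a mistake with probability at least*

$$\frac12-\frac{2mt}{n-1}.$$

**Proof:** Let $\mathcal M_0$ be the machine that keeps only the TAs of $x_3,\dots,x_n$. For $i=1,2$, let $\mathcal M_i$ also keep the TAs of $x_i$. Run these machines and the full machine with the same samples, labels, initial levels and tapes, and with common uniform variables for selecting clauses.

Call an input *decisive* for a clause in a round if it is the only input with an included literal of value 0. In $t$ rounds, a machine has at most $mt$ decisive inputs. The label is independent of the $n-1$ inputs of $\mathcal M_1$, so those inputs are exchangeable. Hence $x_1$ is ever decisive in $\mathcal M_1$ with probability at most $mt/(n-1)$. The same holds for $x_2$ in $\mathcal M_2$.

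If neither event occurs, the four machines have the same clause outputs, by induction over the rounds. Indeed, a clause with output 0 in $\mathcal M_0$ has output 0 in all of them. A clause with output 1 in $\mathcal M_0$ has no included literal of $x_1$ or $x_2$ with value 0, since that input would be decisive.

The vote of $\mathcal M_0$ is independent of the current label, so $\mathcal M_0$ makes a mistake with probability at least $1/2$. ∎

Say that a fixed operator is learnt *at polylogarithmic cost* if there are hyper-parameters and a common distribution for the independent initial levels, with $m,N,t=(\ln n)^{O(1)}$, for which the expected fraction of mistakes among the first $t$ samples tends to 0 as $n\to\infty$.

**Corollary 2.** *Fix a set of gates, and allow constants in circuits. The TM learns all non-constant operators computed by such circuits at polylogarithmic cost if and only if every gate is monotone, or every gate depends on at most one input.*

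**Proof:** In the first case, the operators are monotone, and Corollary 1 applies. In the second case, they are single literals, and Corollary 1 applies by the symmetry between $x_i$ and $\neg x_i$.

Otherwise, some gate is not monotone, and fixing all but one of its inputs suitably gives NOT. Some gate also depends on at least two inputs. Write it as a polynomial over $\mathrm{GF}(2)$. If it is affine, fixing all but two of the inputs it depends on gives XOR or its negation.

If it is not affine, take a monomial of least degree among those of degree at least 2. Set the inputs outside it to 0, and all but two inside it to 1. The result is AND, up to negations. In both cases, the circuits compute XOR, and Theorem 2 applies. ∎

### 4.2 The Functionality of the Initial States

When all TAs start next to the boundary, a strongly correlated literal gets ahead in every clause and keeps weaker literals out. Uniform initial levels avoid this by placing the strong literal far from the boundary in most clauses.

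**Theorem 3.** *Let $y=x_1\vee(x_2\wedge x_3)$, $T=1$, $s\ge2$ and $N\ge\ln n$. Let the initial levels be independent and uniform on $\{0,1\}$. Then sample number $t$ is a mistake with probability at least $\frac18-O(mt\,n^{-c_3})$, for an absolute constant $c_3>0$.*

**Proof:** With $T=1$, there are no reinforcements, so no level exceeds 1. Fix a clause, write $a_\ell$ for its levels, and take a small absolute constant $\lambda>0$. Put

$$\Psi=\sum_{\ell\in\{x_2,\neg x_2,x_3,\neg x_3\}}\exp(8\lambda a_\ell-7\lambda a_{x_1}).$$

If one of these four literals is included, then $\Psi\ge1$.

A correction always raises $x_1$. If none of the four literals is included, each is raised with probability at most $2/3$. Otherwise, the highest of them is included and is not raised, and it carries at least a quarter of $\Psi$. In both cases, a correction multiplies $\Psi$ in expectation by at most

$$\exp(-7\lambda)\big(1+\tfrac34(\exp(8\lambda)-1)\big)\le1.$$

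An erosion multiplies a summand with $a_\ell>1-N$ in expectation by at most

$$\Big(1-\frac{1-\exp(-8\lambda)}s\Big)\Big(1+\frac{\exp(7\lambda)-1}s\Big)\le1-\frac\lambda{2s}.$$

A summand with $a_\ell=1-N$ is at most $\eta=\exp(-\lambda(N-1))$, and only the second factor applies to it. The expected value after an erosion is therefore at most $(1-\lambda/(2s))\Psi+4\eta/s$.

Let $\psi_e$ be the expectation of $\Psi$ just after erosion number $e$, counted as 0 if that erosion never occurs. Between erosions, $\Psi$ is a nonnegative supermartingale. Hence $\psi_{e+1}\le(1-\lambda/(2s))\psi_e+4\eta/s$. For $e_0=\lfloor(s/8)\ln n\rfloor$, this gives $\psi_{e_0}=O(n^{-\lambda/16})$.

Each later round adds at most $2\eta$ in expectation. By Markov's inequality, the probability that the clause starts round $t$ with at least $e_0$ erosions and with one of the four literals included is $O(tn^{-\lambda/16})$.

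Each irrelevant input keeps both literals included through the first $e_0$ erosions with probability at least $\frac14 16^{-e_0/s}\ge\frac14n^{-1/2}$. Except with probability $\exp(-\Omega(\sqrt n))$, the clause is thus identically 0 during that period.

By a union bound over the clauses, with probability $1-O(mt\,n^{-\lambda/16})$ the vote in round $t$ does not depend on $x_2$ or $x_3$. Such a vote makes a mistake on at least a quarter of the samples with $x_1=0$. ∎

**Remark 2.** Theorem 1 concerns noise-free labels, independent irrelevant inputs and positive-polarity clauses. Its constants are large, and for $T\ge2$ its bound on $N$ is exponential in $1/\gamma^2$. It bounds the mistakes up to a horizon that enters only through its logarithm, and it does not assert that an absorbing state has been reached by then. Whether the result extends to clauses of both polarities remains open.

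## 5 Conclusions

In this article, we have shown that the TM learns every fixed composition of AND and OR among $n$ uniform inputs with polylogarithmically many clauses and samples. Its feedback therefore finds the relevant inputs with far fewer trials than there are inputs. XOR admits no such guarantee, and these two facts decide the question for every set of Boolean gates. The analysis also shows that the initial automaton states, which leave no trace in almost sure convergence statements, can make the difference between polylogarithmic and polynomial cost.
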